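# The Price of Opponent Related Regularization: Nearly Tight Lower Bounds for FTRL-ORW

Claude

*Autonomous unpublished manuscript*

## Abstract

FTRL-ORW (Meng et al. 2023) learns Nash equilibria of two-player zero-sum extensive-form games by applying maximum entropy reinforcement learning against the opponent's average strategy. Its regularizer can be estimated from trajectories, and its update ignores the agent's own past. We show that this design costs a factor polynomial in the number $N$ of information sets.

For large $T$ and $\log^6T\le N\le T$, we construct a game of size polynomial in $T$ on which $T$ iterations of self-play leave a saddle-point gap of $\tilde\Omega(\sqrt{N/T})$. This holds with exact updates and with uniform initial and exploration strategies, for every step size and every nonincreasing exploration schedule. The bound is tight up to logarithms. On the same game, ordinary dilated entropy attains $\tilde O(1/\sqrt T)$.

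We also prove lower bounds for two larger classes. Population methods that start uniformly and use maximum entropy responses at nonincreasing temperatures need $\Omega(N/\varepsilon)$ iterations to reach a gap $\varepsilon\le1/(8\log_2N)$, whatever their meta-solver. Learners whose decisions depend only on the continuation problem induced by the opponent's average strategy have worst-case regret $\Omega(\sqrt{NT/\log N})$ when $T\ge N\log_2^3N$.

## Introduction

Imperfect information extensive-form games (IIEFGs) describe sequential play among agents who hold private information. In the two-player zero-sum case, a Nash equilibrium (NE) can be learned by running a regret minimizer for each player. With the dilated entropy regularizer, the saddle-point gap after $T$ iterations is $O(\sqrt{\log V/T})$, where $V$ counts reduced pure strategies (Farina et al. 2022; Fan, Kroer, and Farina 2024). However, estimating this regularizer from sampled play requires the opponent's reach probabilities.

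Meng et al. (2023) remove that requirement. Their *Opponent Related Dilated DGF (ORD-DGF)* weights the entropy at each information set (infoset) by the probability that the opponent and chance lead there. Each step of the resulting algorithm, *FTRL-ORW*, is then a maximum entropy (MaxEnt) reinforcement learning problem. They prove a gap of $\tilde O(T^{-1/3})$, with a constant that grows with the number $N$ of infosets.

One might hope to remove the dependence on $N$, since the range of ORD-DGF is only logarithmic in the size of the game. At least, one might hope to match dilated entropy when $V$ is small. We show that neither is possible.

Our first contribution is a lower bound for self-play. For large $T$ and $\log^6T\le N\le T$, a single game forces a gap of at least $\sqrt{N/T}/(8\log^3T)$ for every step size and every nonincreasing exploration schedule. We assume exact updates, shared parameters, and uniform initial and exploration strategies. The game has $\log V=O(\log^2T)$. When $N=T$, dilated entropy needs only $O(\log^8T)$ iterations to beat what FTRL-ORW achieves in $T$. A short regret calculation shows that the lower bound is tight up to logarithms.

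Our second contribution shows that reweighting the opponent's past strategies does not remove the dependence on $N$. We prove this for population methods with a uniform start and MaxEnt responses at nonincreasing temperatures.

Third, we show that against an adversary the cause lies in the design rather than in the choice of entropy. For $T\ge N\log_2^3N$, every learner that decides from the continuation problem induced by the opponent's average strategy has worst-case regret $\Omega(\sqrt{NT/\log N})$ in a game with $V\le T$.

## Related Work

We restrict attention to exact feedback. Lower bounds for sampled trajectories (Bai et al. 2022) have a statistical cause that is absent here.

**Population Learning Methods** Zhang and Sandholm (2024) use a *bigger-number game* to make double oracle advance by one number per iteration. A recent preprint (arXiv:2612.39194) extends this to every meta-solver. Our construction starts from their game. Fictitious play can also be slow (Daskalakis and Pan 2014; Wang 2025; Abernethy, Lazarsfeld, and Wibisono 2026). These results concern unregularized responses. In normal form, FTRL-ORW without exploration is Hedge, so such examples do not slow it down.

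**Tabular Regret Minimization Methods** For long enough horizons, the minimax regret on every treeplex is $\Theta(\sqrt{T\log V})$ (Soleymani et al. 2026). Our bounds exceed this rate by nearly $\sqrt N$. Syrgkanis et al. (2015) and Chen and Peng (2020) prove $\Omega(\sqrt T)$ regret for Hedge in games, and we borrow their use of different games for different step sizes. Anagnostides et al. (2026) force FTRL along a long path in potential games.

**Opponent Related Regularizers** The closest earlier result is Proposition 1 of Meng et al. (2023). The *bidilated* regularizer of Liu, Farina, and Ozdaglar (2024) uses the same weighting within a policy gradient method. Their update depends on the agent's past strategies, so our bounds do not cover it.

## Preliminaries

This section fixes notation for games and then recalls FTRL-ORW.

### Extensive-Form Games

**Games and Strategies** All games are finite, two-player and zero-sum, with perfect recall and payoffs in $[-1,1]$. Each player has at most $N$ infosets, $S$ sequences (including the empty one), and $V$ reduced pure strategies. Logarithms are natural unless marked otherwise.

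For sequence-form strategies $x$ and $y$, let $u(x,y)$ be the expected payoff of the agent playing $x$. Let $\rho_I$ be the parent sequence of her infoset $I$, and $\sigma_I$ her action distribution there. The *reach* of $I$ is
$$w_y(I)=\sum_{h\in I}y[h]c[h]\le1,$$
where $y[h]$ and $c[h]$ are the contributions of the opponent and of chance to reaching node $h$.

**MaxEnt Response** The negative of ORD-DGF is
$$\mathcal H(x;y)=\sum_I x_{\rho_I}w_y(I)\,\mathrm{Ent}(\sigma_I),$$
which is linear in $y$. The *MaxEnt response* to $y$ at temperature $\omega>0$ maximizes $u(x,y)+\omega\mathcal H(x;y)$. At infosets with positive reach, it is given by
$$\sigma_I(a)\propto\exp(Q(I,a)/\omega).\tag{1}$$
Here $Q(I,a)$ is the largest conditional expectation, given $I$ and $a$, of the payoff plus $\omega$ times the entropies at the agent's later infosets. Elsewhere we take the response to be uniform.

### Regret Minimization Methods

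**Regret** The regret is $R^t=\max_x\sum_{\tau\le t}[u(x,y^\tau)-u(x^\tau,y^\tau)]$. The saddle-point gap is
$$\mathrm{gap}(x,y)=\max_{x'}u(x',y)-\min_{y'}u(x,y').$$
For the averages $\bar x^T,\bar y^T$ of the iterates, the gap equals the sum of the two players' regrets divided by $T$.

**FTRL-ORW** The parameters are a step size $\eta>0$ and exploration ("mutant") weights $\lambda_t\in[0,1]$. Let $\Lambda_t=\sum_{\tau\le t}\lambda_\tau$, and define
$$\tilde y^t=(1-\lambda_t)y^t+\lambda_t\hat y,\qquad \dot y^t=\frac1t\sum_{\tau\le t}\tilde y^\tau,\qquad \omega_t=\frac1{\eta t}.$$
Then $x^{t+1}$ is the MaxEnt response to $\dot y^t$ at temperature $\omega_t$. This is Eq. (9) of Meng et al. (2023), who choose $\lambda_t=t^{-1/3}$.

Throughout, the first iterate and the exploration strategy $\hat y$ are uniform at every infoset. In *self-play*, both players update simultaneously with the same parameters.

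## Lower Bound for FTRL-ORW

We first define the counting game, then explain why MaxEnt responses are slow in it, and finally state the main result. All proofs are in the Appendix.

### The Counting Game

Fix integers $D,K\ge2$, and put
$$L=2^{D-1}K,\qquad \gamma=\frac1{2(D+K)}.$$
We identify the *numbers* $0,\dots,L-1$ with the strings $b_1\cdots b_D$ in lexicographic order. The first $D-1$ digits are binary, and $b_D\in\{0,\dots,K-1\}$. For an integer $m\ge\max\{L,1/\gamma\}$, put
$$M=m^{24},\qquad\delta=m^{-2},\qquad\zeta=m^{-6},\qquad\omega_*=\frac{\gamma}{16\log m}.$$

For $n\ge2$ and $s\in[0,1]$, the game $\Gamma(n,s)$ begins with each player secretly choosing a root action. There are $M$ root actions of *level* 1, and one of each level $2,\dots,n$. Choosing level $n$ is called *entering*. Chance then secretly selects one of the following modes.

- **Duel**, with probability $1/2$. If the levels differ by exactly one, the higher level wins $s$. If both players entered, they name digits simultaneously, one position at a time, until their digits differ. The larger digit $b$ wins $\frac12+\gamma h$ at a position $h<D$, and wins $1-\gamma b$ at position $D$. All other outcomes pay zero.
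- **Solo $(i,h)$**, with probability $\delta4^{-h}$ for each player $i$ and each $h\in\{1,\dots,D\}$. If player $i$ entered, she names $b_1,\dots,b_h$. She wins $1-b_h$ if $h<D$, and $1-b_D/K$ if $h=D$. If she did not enter, the payoff is zero.
- **Stop**, with the remaining probability. The payoff is zero.

A player observes only her own moves and the fact that she must move again. She therefore has $2^D$ infosets: the root, and the binary prefixes of length less than $D$. Her reduced pure strategies are the $L$ numbers and the root actions of levels below $n$. The game is symmetric.

### Why Do MaxEnt Responses Count One Step at a Time

Call a strategy *$f$-bounded* if it plays numbers greater than $f$ with total probability at most $\zeta$. Convex combinations preserve this property. The uniform strategy is $(-1)$-bounded, since it enters with probability at most $1/M$.

The duel rewards narrow wins. The solo modes favor small digits at prefixes that the opponent has not yet played. These modes are rare, but Eq. (1) uses conditional values, so they control the response at such prefixes.

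**Lemma 1** *In $\Gamma(n,s)$, let $f\ge-1$ and $\omega\le\omega_*$. The MaxEnt response at temperature $\omega$ to an $f$-bounded strategy is $(f+1)$-bounded.*

While the players count, the top number exploits them. Suppose $y$ is $(L-2)$-bounded and chooses level $i$ with probability $p_i$. The top number wins at least $1/2$ in a duel against any smaller number, and the opponent's solo modes cost at most $\delta/3$. Hence
$$u(L-1,y)\ge\frac s2p_{n-1}+\frac14p_n-\delta.\tag{2}$$

### Convergence of FTRL-ORW

Lemma 1 alone does not give the rate, for two reasons. FTRL-ORW starts at a high temperature, where the lemma does not apply. Moreover, if the entering probability rises slowly, the players can finish counting while little is at stake.

The root levels solve both problems. They act as a timer, in which probability moves through the levels as a solitary wave. Entry is negligible until the temperature is low, and then rises abruptly. The players incur regret $\Omega(L)$ while counting and never recover it.

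**Proposition 1** *There is an absolute constant $T_0$ with the following property. For all integers $T\ge T_0$ and $\log^6T\le N\le T$, there is a game with at most $N$ infosets per player, $S\le T^{25}$ and $\log V=O(\log^2T)$, in which self-play of FTRL-ORW satisfies*
$$\mathrm{gap}(\bar x^T,\bar y^T)\ge\frac1{8\log^3T}\sqrt{\frac NT}$$
*for every $\eta>0$ and every nonincreasing sequence $(\lambda_t)$.*

The game is chosen before the parameters, so tuning them to the game does not help. The next bound follows the usual FTRL analysis and certifies that Proposition 1 is tight up to logarithms.

**Proposition 2** *Let $T\ge2$, $\lambda_t\equiv0$ and $\eta=\sqrt{\log S/(NT)}$. In every game and against every opponent, FTRL-ORW has regret $O(\sqrt{NT\log S}\,\log T)$. Its self-play gap is therefore $O(\sqrt{N\log S/T}\,\log T)$.*

## Lower Bounds Beyond FTRL-ORW

We now consider two possible repairs. The first changes the mixture that the agent responds to, and the second changes the response rule.

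### Other Meta-Solvers

A *MaxEnt population method* starts both players at the uniform strategy. At each iteration, each player adds the MaxEnt response to some convex combination of the opponent's earlier strategies. The temperatures are shared and nonincreasing. The weights are arbitrary and may depend on the whole game. This class contains FTRL-ORW with any exploration schedule.

**Proposition 3** *Let $N\ge4$ and $0<\varepsilon\le1/(8\log_2N)$. There is a game with at most $N$ infosets per player and $\log V=O(\log(N/\varepsilon))$ with the following property. For every MaxEnt population method, every profile formed from convex combinations of the first $\lfloor N/(64\varepsilon)\rfloor$ iterates has gap greater than $\varepsilon$.*

### Other Response Rules

Call a learner *local* if, whenever $w_{\bar y^t}(I)>0$, the distribution $\sigma^{t+1}_I$ is a function of $t$, $I$, and the conditional reach vector
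$$\big(\bar y^t[h]\,c[h]/w_{\bar y^t}(I)\big)_{h\text{ in or below }I}.$$
These functions may depend on the game and on $T$. Behavior at infosets with zero reach is unrestricted.

A local learner thus knows the entire continuation problem at $I$. It does not use how often $I$ is reached, or what it played before. Any deterministic rule that applies Bellman backups against the opponent's average strategy is local, including greedy, $\epsilon$-greedy and Boltzmann rules. So is FTRL-ORW without exploration, under any local regularizers and any prescribed temperatures.

**Proposition 4** *Let $N\ge256$ and $T\ge N\log_2^3N$. There is a game with at most $N$ infosets per player and $V\le T$ in which every local learner has, against some fixed sequence of opponent strategies,*
$$R^T\ge\frac1{80}\sqrt{\frac{NT}{\log_2N}}.$$

Dilated entropy has regret $O(\sqrt{T\log T})$ in this game. By Proposition 2, tuned FTRL-ORW is optimal among local learners up to logarithms.

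## Conclusions

With uniform initialization and exploration, the worst-case gap of optimally tuned FTRL-ORW is $\tilde\Theta(\sqrt{N/T})$ for $\log^6T\le N\le T$, over games with at most $T^{25}$ sequences. The lower bound already holds on games that dilated entropy solves at rate $\tilde O(1/\sqrt T)$. Changing the meta-solver or the local response rule leaves a polynomial dependence on $N$, in the senses of Propositions 3 and 4.

These are worst-case results, and we have not optimized the constants. The hard games depend on the horizon or the target accuracy, and the self-play constructions use many duplicate root actions. Whether Proposition 4 has an analogue for self-play of arbitrary local learners in unknown games remains open.

## Appendix

### Proof of Lemma 1

Let $v$ be a prefix of length $h-1$, and let $\mu$ be the opponent's probability of numbers with prefix $v$. The reach of $v$ is
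$$w=\mu/2+\delta_h,\qquad \delta_h=\delta\sum_{k=h}^D4^{-k}\le\tfrac43\delta4^{-h}.$$
Since $2^D\le m$, $\gamma\ge1/m$ and $m\ge8$, we have $\gamma w\ge m^{-5}\ge8\zeta$.

Call a digit $b\ge1$ *premature* at $v$ if the smallest number with prefix $vb$ is at least $f+2$. Let $j'$ be that smallest number minus one. Then $j'$ has prefix $v(b-1)$ and $j'>f$. We compare $j'$ with any number $j$ that has prefix $vb$.

*Duel.* Consider an opposing number that has prefix $v$ and is at most $f$.

- If $h<D$, this number has prefix $v0$. Then $j$ wins $\frac12+\gamma h$, while $j'$ wins at a later position. Every later prize is at least $\gamma$ larger, because $1-\gamma(K-1)=\frac12+\gamma(D+1)$.
- If $h=D$, both $j$ and $j'$ win at the last position, and $j'$ wins $\gamma$ more.

The other opposing numbers with prefix $v$ have probability at most $\zeta$. So duels contribute at least $\gamma\mu/2-2\zeta$ to the advantage of $j'$.

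*Solo.* If $h<D$, the contribution is at least $\delta4^{-h}-\delta_{h+1}\ge\frac23\delta4^{-h}\ge\delta_h/2$. If $h=D$, it equals $\delta_D/K$. Both are at least $\gamma\delta_h$.

The total advantage is at least $\gamma w-2\zeta\ge\gamma w/2$, so the conditional advantage is at least $\gamma/2$. Later entropies sum to at most $\log L$. Eq. (1) therefore gives
$$\sigma_v(b)\le Le^{-\gamma/(2\omega)}\le m^{-7}.$$
The last nonzero digit of any number that is at least $f+2$ is premature. At most $D+K\le m$ premature digits are available along any path. A union bound completes the proof. ∎

### A Regret Identity and the Proof of Proposition 2

The first part of the next lemma says that regret is almost monotone. It adapts the energy monotonicity known for multiplicative weights (Bailey and Piliouras 2018) and for fictitious play (see Wang 2025, Fact 1).

**Lemma 2** *Let $G=\log S$. For every run of FTRL-ORW there are numbers $\Delta_t\ge0$ such that, for all $t$ and $T$,*
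$$\Big|R^t-\sum_{\tau\le t}\Delta_\tau\Big|\le\frac{G(2+\log t)}\eta+4\Lambda_t,\tag{3}$$
$$\sum_{t\le T}\Delta_t\le\frac{4G(1+\log T)}\eta+4\eta NT\log(1+T).\tag{4}$$

*Proof.* Let $q$ be the agent's last sequence in a play. Then $\mathcal H(x;y)=\mathbb E[\log(1/x_q)]$ and $\Pr(q)\le x_q$. Jensen's inequality gives $0\le\mathcal H\le G$.

Set $F_0=0$ and
$$F_t(x)=\sum_{\tau\le t}\big[u(x,\tilde y^\tau)+\omega_t\mathcal H(x;\tilde y^\tau)\big].$$
Since $x^{t+1}$ maximizes $F_t$, the quantity $\Delta_t=F_t(x^{t+1})-F_t(x^t)$ is nonnegative. For $t\ge2$ we have $(t-1)(\omega_{t-1}-\omega_t)=\omega_t$. Hence, for all $t\ge1$,
$$F_t-F_{t-1}=u(\cdot,\tilde y^t)+e_t,\qquad |e_t|\le\omega_tG.$$
Telescoping gives
$$\max F_t=\sum_{\tau\le t}\big[\Delta_\tau+u(x^\tau,\tilde y^\tau)+e_\tau(x^\tau)\big].$$
The entropy part of $F_t$ lies in $[0,G/\eta]$. Replacing $\tilde y^\tau$ by $y^\tau$ changes any payoff by at most $2\lambda_\tau$. This proves (3).

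For (4), write $w_t=w_{\tilde y^t}$ and $W_t=\sum_{\tau\le t}w_\tau$. All sums below range over infosets with $W_t(I)>0$. Using $\sigma_I^t$ instead of the softmax $\sigma_I^{t+1}$ loses $\omega_t\mathrm{KL}(\sigma^t_I\|\sigma^{t+1}_I)$ in the Bellman backup at $I$. Summing along a play gives
$$\Delta_t=\omega_t\sum_Ix^t_{\rho_I}W_t(I)\,\mathrm{KL}(\sigma^t_I\|\sigma^{t+1}_I).$$
Now couple $x^t$ and $x^{t+1}$ until their actions first differ. Pinsker's inequality and the AM–GM inequality give
$$u(x^{t+1},\tilde y^t)-u(x^t,\tilde y^t)\le\sum_Ix^t_{\rho_I}w_t(I)\|\sigma_I^{t+1}-\sigma_I^t\|_1\le\frac{\Delta_t}2+\sum_I\frac{w_t(I)^2}{\omega_tW_t(I)}.$$
Since $x^t$ maximizes $F_{t-1}$, the left side is at least $\Delta_t-2\omega_tG$. Therefore
$$\Delta_t\le4\omega_tG+2\eta t\sum_I\frac{w_t(I)^2}{W_t(I)}.$$
Finally, $w_t\le\min\{1,W_t\}$ implies
$$\frac{w_t^2}{W_t}\le\frac{2w_t}{1+W_t}\le2\log\frac{1+W_t}{1+W_{t-1}}.$$
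Summing over $t$ and $I$ proves (4). ∎

Proposition 2 follows by substituting its parameters into (3) and (4).

### Proof of Proposition 1

Throughout, $T$ is sufficiently large, and all asymptotic estimates are uniform in $N$.

**Parameters** Put $\ell=\log T$, $r=\sqrt{T/N}$ and $g=1/(r\ell^3)$. We must prove a gap of at least $g/8$. Choose
$$m=T,\qquad K=\lceil r\ell\rceil,\qquad D=\lfloor\log_2(N/\ell^{3/2})\rfloor.$$
Then $1/\gamma=O(r\ell)$, and
$$g^2T\ge1,\qquad L=\Theta(\ell^{5/2}gT)=o(T),\qquad\omega_*=\Omega(\ell g).\tag{5}$$
In particular, $m\ge\max\{L,1/\gamma\}$. Also put
$$B=\log M=24\ell,\qquad\kappa_0=\frac1{\ell gT},\qquad n_0=\Big\lfloor\frac{\kappa_0T}{4B}\Big\rfloor=\Big\lfloor\frac{r\ell}{96}\Big\rfloor.$$

**The Game** Chance publicly selects a component. With probability $1/2$, it selects a $2\times2$ game. There the agent chooses *safe*, which pays $g$, or *risky*. Risky pays 1 against the opponent's second action and 0 against the first.

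Otherwise, chance selects uniformly among $\Gamma(2,1)$ and the games $\Gamma(n_0,2^{-k})$ for integers $0\le k\le2\log_2T$.

There are $\Theta(\ell)$ components. Each has at most $2^D$ infosets, and $O(T^{24})$ sequences and reduced pure strategies. This gives the stated size bounds.

By Eq. (1), FTRL-ORW runs in each component exactly as it would in isolation. The total gap is the weighted sum of the component gaps, which are nonnegative.

**Small Steps or Heavy Exploration** If $\eta\le1/(gT)$, the log-odds of safe never exceed $\eta Tg\le1$.

If $\Lambda_T\ge2gT$, then $\Lambda_t/t\ge2g$ for all $t\le T$, because $(\lambda_t)$ is nonincreasing. So $\dot y^t$ plays the second action with probability at least $g$, and risky is weakly preferred.

In either case, every iterate plays risky with probability at least $1/4$. The $2\times2$ component then has gap at least $g/4$, which suffices. From now on, assume
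$$1/\eta<gT,\qquad\Lambda_T<2gT.\tag{6}$$

**The Timer** In each counting game, symmetry gives $x^t=y^t$ and $u(x^t,y^t)=0$.

**Lemma 3** *Under (6), one of the counting components has a time $1\le t_*\le T/2$ such that:*

*(a) $x^t$ is $(-1)$-bounded for all $t\le t_*$;*

*(b) $\omega_{t_*}\le\omega_*$;*

*(c) $x^t$ enters with probability at least $1/4$ for all but $O(\ell^2gT)$ of the times $t\in(t_*,T]$.*

*Proof.* In $\Gamma(n,s)$, let $p_i^t$ and $\tilde p_i^t$ be the probabilities of level $i$ under $y^t$ and $\tilde y^t$. Put $\kappa=\eta s/2$. For $1\le i\le n$, define
$$z_i^t=\kappa\sum_{\tau\le t}\tilde p_i^\tau,\qquad a_i^t=\exp(z^t_{i-1}-z^t_{i+1}),$$
where $z_0^t=B$ accounts for the $M$ actions of level 1, and $z_{n+1}^t=0$. By Eq. (1), for $t\ge0$,
$$p_i^{t+1}=a_i^t/Z^t\quad(i<n),\qquad p_n^{t+1}=e^{\xi_t}a_n^t/Z^t.$$
Here $Z^t$ normalizes, and $\xi_0=0$. For $t\ge1$, $\omega_t\xi_t$ is the optimal regularized value of the agent's digit phase, weighted by its reach. The opponent's solo winnings affect all root actions equally and cancel.

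The top number never loses in the digit phase, so $\xi_t\ge0$. If $\dot y^t$ is $(-1)$-bounded, that phase has reach at most $\zeta/2+\delta/3\le\delta/2$. In this case,
$$\xi_t\le\tfrac\delta2\,(1/\omega_t+\log L).\tag{7}$$

Suppose first that $\eta>T$. Use $\Gamma(2,1)$ and $t_*=1$. Part (a) is immediate, and (b) holds since $\omega_1<1/T\le g$. For $t\ge1$ we have $z_1^t\ge\eta/4\ge B$. Thus $a_2^t\ge M\ge a_1^t$, which gives (c).

Now suppose $\eta\le T$. By (6), the interval $[2\kappa_0/\eta,4\kappa_0/\eta]$ lies in $[T^{-2},1]$. So some component has $n=n_0$ and $\kappa\in[\kappa_0,2\kappa_0]$. We use this component. Both $\kappa^2T$ and $\kappa\Lambda_T$ are $o(1)$, and the right side of (7) is at most 1 for $t\le T$.

*Step 1: almost monotone quantities.* The root dynamics discretize the Volterra lattice (Kac and van Moerbeke 1975; see Paik and Griffin 2022 for its link to replicator dynamics). We use partial sums of its linear conserved quantity, together with its quadratic conserved quantity:
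$$A_j=\sum_{i\le j}a_i,\qquad P=\sum_{j\ge i+2}a_ia_j.$$

Consider one step, and write $a=a^{t-1}$, $p=p^t$ and $Z=Z^{t-1}$. Set $a_0=a_{n+1}=p_0=p_{n+1}=0$ and $v_i=p_{i-1}-p_{i+1}$. Then $a_i^t=a_ie^{\kappa\tilde v_i}$, where $|\tilde v_i|\le1$ and $|\tilde v_i-v_i|\le2\lambda_t$.

For $j<n$, telescoping gives
$$\sum_{i\le j}a_iv_i=-a_jp_{j+1}\le0.\tag{8}$$
Next,
$$\sum_{j\ge i+2}a_ia_j(v_i+v_j)=\sum_ia_iv_i\,(A_n-a_{i-1}-a_i-a_{i+1})\le0.$$
To see the inequality, note that each $v_i$ has a nonnegative coefficient and that $v_i\le(a_{i-1}-a_{i+1})/Z$. Substituting this upper bound makes the sum telescope to zero.

Since $e^\theta\le1+\theta+\theta^2$ for $|\theta|\le1$, one step multiplies $P$, and each $A_j$ with $j<n$, by at most $\exp(4\kappa\lambda_t+4\kappa^2)$. Initially $a_1=M$ and all other $a_i$ equal 1. Hence, for $t'\le t\le T$ and $j<n$,
$$A_j^t\le2A_j^{t'},\qquad A_{n-1}^t\le3M,\qquad P^t\le4TM.\tag{9}$$
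Jensen's inequality and (8) also give
$$A_{n-1}^t\ge A_{n-1}^{t-1}\exp(-\kappa p_n^t-2\kappa\lambda_t).\tag{10}$$

*Step 2: levels are activated in order.* For $1\le i<n$, let $t_i$ be the first $t\le T$ with $z_i^t\ge2B/3$, or $\infty$ if there is none. Put $t_*=\min\{t_{n-1},T\}$.

We claim that $p_n^t\le\zeta$ and $A_{n-1}^t\ge M/2$ for $1\le t\le t_*$. Assume this holds before time $t$. Then $\xi_{t-1}\le1$, $Z^{t-1}\ge M/2$ and $a_n^{t-1}\le M^{2/3}$. So
$$p_n^t\le2eM^{-1/3}\le\zeta.$$
By (10), $A_{n-1}^t\ge M\exp(-\kappa T\zeta-2\kappa\Lambda_T)\ge M/2$. This proves the claim and part (a).

The same estimate bounds $p_{i+1}^t$ by $\zeta$ for $t\le\min\{t_i,t_*\}$. The uniform strategy also gives level $i+1$ probability at most $\zeta$. Therefore
$$z_{i+1}^t\le\kappa T\zeta\le1\qquad\text{for }t\le\min\{t_i,t_*\}.\tag{11}$$
In particular, $t_{i+1}\le t_*$ implies $t_i<t_{i+1}$.

*Step 3: each level is active only briefly.* We show that $z_i^{t_*}\le2B$ for all $i$. For $i=n$ this follows from (11), and for $i=n-1$ from the definition of $t_*$.

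Let $i\le n-2$ and $t'=\min\{t_{i+1},t_*\}$. By (9) and (11),
$$z_i^{t'}=\log a_{i+1}^{t'}+z_{i+2}^{t'}\le B+3.$$
If $t'=t_*$, we are done. Otherwise $t'=t_{i+1}$, $i+2\le n-1$ and $t'<t_{i+2}$. Then (11) gives $z_{i+3}^{t'}\le1$, so $a_{i+2}^{t'}\ge M^{2/3}/e$. Since $A_ia_{i+2}\le P$, we obtain $A_i^{t'}\le4eTM^{1/3}$.

By (9), it follows that $p_i^t\le16eTM^{-2/3}\le\zeta$ for $t'<t\le t_*$. During this period, $z_i$ grows by at most $\kappa(T\zeta+\Lambda_T)\le1$. Thus $z_i^{t_*}\le B+4\le2B$.

Since $\sum_{i=1}^nz_i^t=\kappa t$, we get $t_*\le2nB/\kappa_0\le T/2$. Hence $t_*=t_{n-1}$, and by Step 2 all $n-1$ thresholds have been crossed. Consequently,
$$t_*\ge\frac{(n-1)(2B/3)}{2\kappa_0}\ge\frac T{13}.$$
By (5) and (6), $\omega_{t_*}\le13g\le\omega_*$. This proves (b).

*Step 4: entry is abrupt.* For $t_*\le t<T$, we have $a_n^t\ge M^{2/3}$. So
$$A_{n-2}^t\le P^t/a_n^t\le4TM^{1/3}\le a_n^t.$$
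Levels $1,\dots,n-2$ therefore have total probability at most $p_n^{t+1}$.

Suppose $p_n^{t+1}<1/4$. Then $p_{n-1}^{t+1}>1/2$, so $z_{n-1}$ grows by at least $\kappa(1/2-\lambda_{t+1})$ in this step. Moreover $a_n^t<A_{n-1}^t/3\le M$, which means $z_{n-1}^t<B$. Since $z_{n-1}$ never decreases, the number of such steps is at most
$$2B/\kappa+2\Lambda_T+1=O(\ell^2gT).$$
This proves (c). ∎

**Completing the Proof** Work in the component given by Lemma 3. By parts (a) and (b), Lemma 1, and induction, $x^{t_*+k}$ is $(k-1)$-bounded for every $k\ge0$. So all iterates up to time $t^\dagger=t_*+L-1\le T$ are $(L-2)$-bounded. Eq. (2) and part (c) give
$$R^{t^\dagger}\ge L/16-O(\ell^2gT).$$
Apply (3) at times $t^\dagger$ and $T$, using $\Delta_t\ge0$, $G\le25\ell$ and (6). By (5),
$$R^T\ge R^{t^\dagger}-O(\ell^2gT)\ge L/20.$$
The gap of this component is $2R^T/T=\Omega(\ell^{5/2}g)$, and its weight is $\Omega(1/\ell)$. The total gap is therefore at least $g/8$. ∎

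### Proof of Proposition 3

Use $\Gamma(2,\gamma)$ with $D=\lfloor\log_2N\rfloor$, $K=\lfloor1/(8\varepsilon)\rfloor\ge D$ and $m=\max\{L,1/\gamma\}$. Then
$$L\ge N/(64\varepsilon),\qquad\gamma\ge2\varepsilon,\qquad m\le N/\varepsilon.$$

Consider a response to a $(-1)$-bounded strategy at a temperature $\omega>\omega_*$. As in (7), the log-odds of entering against any one action of level 1 are at most
$$\frac\gamma{2\omega_*}+\frac\delta2\Big(\frac1{\omega_*}+\log L\Big)\le8\log m+4.$$
The response therefore enters with probability at most $e^4m^8/M\le\zeta$.

So all iterates are $(-1)$-bounded while the temperature exceeds $\omega_*$. Afterwards, Lemma 1 applies at every iteration. Hence the first $L$ iterates of each player, and their convex combinations, are $(L-2)$-bounded.

By (2), the top number earns at least $\gamma/2-\delta$ against any such strategy. By symmetry of the game, the gap is at least $\gamma-2\delta>\gamma/2\ge\varepsilon$. ∎

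### Proof of Proposition 4

Take $\Gamma(2,0)$, modified so that level 1 has a single action and chance always selects the duel. Put
$$D=\lfloor\log_2N\rfloor,\qquad K=\big\lceil\sqrt{T/(ND)}\big\rceil,\qquad X=\sqrt{NT/D}.$$
Then $K\ge D\ge8$ and $V=L+1\le T$. Moreover,
$$X/4\le L\le X\le T/2,\qquad\frac{2D}{\gamma T}\le\frac{16}X.\tag{12}$$
Fix a local learner. Let $R$ be its largest regret over the finitely many opponent sequences described below.

**Stationary Opponents** Let $j$ be a number with nonzero last digit, and let $v$ be a proper prefix of $j$. Let $y_{j,v}$ be uniform over the numbers below $j$ that have prefix $v$. This set is nonempty, since it contains $j-1$.

Suppose the opponent always plays $y_{j,v}$. Let $\beta_t(j,v)$ be the probability that $\sigma_v^t$ assigns to digits larger than the corresponding digit of $j$.

Call a pure strategy *good* if it has prefix $v$ and its next digit is at most that of $j$. Every other pure strategy earns at least $\gamma$ less than $j$ against $y_{j,v}$:

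- Staying out, or leaving $v$ through a smaller digit, earns at most 0. The number $j$ earns at least $1/2$.
- First departing from $j$ through a larger digit at a position $h\le\min\{|v|+1,D-1\}$ earns $\frac12+\gamma h$. All opposing numbers agree with $j$ through that position, so $j$ wins later and earns at least $\gamma$ more.
- If $|v|=D-1$, choosing a larger last digit earns at least $\gamma$ less than $j$.

The learner plays a good strategy with probability at most $1-\beta_t(j,v)$. Against a stationary opponent, every round contributes nonnegative regret. Hence
$$\sum_{t=2}^T\beta_t(j,v)\le R/\gamma.\tag{13}$$

**A Short Burst** Draw $t_0$ uniformly from $\{1,\dots,\lceil T/2\rceil\}$. The opponent plays the number $j$ in round $t_0+j$, for $j=0,\dots,L-1$, and stays out in all other rounds.

Consider round $t_0+j$, where $j$ has nonzero last digit. At each of the $D$ proper prefixes $v$ of $j$, the opponent's average so far has the same conditional reach vector as $y_{j,v}$. By locality, the learner acts at $v$ exactly as it does in that round against $y_{j,v}$.

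The learner therefore plays a number above $j$ with probability at most $\sum_v\beta_{t_0+j}(j,v)$. This sum also bounds its payoff in the round. By (13), the expectation of the sum over $t_0$ is at most $2DR/(\gamma T)$.

The remaining $L/K$ rounds of the burst pay the learner at most 1 each. The top number earns at least $(L-1)/2$ in total. Averaging the regret over $t_0$ gives
$$R\ge\frac{L-1}2-\frac LK-\frac{2LDR}{\gamma T}\ge\frac L4-\frac{2LDR}{\gamma T}.$$
Rearranging and applying (12),
$$R\ge\frac14\Big(\frac1L+\frac{2D}{\gamma T}\Big)^{-1}\ge\frac X{80}\ge\frac1{80}\sqrt{\frac{NT}{\log_2N}}.\qquad∎$$
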